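# How Much Does a Steep Link Help? Tight Regret Bounds for Aligned Logistic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Ma and Van Roy (2019) gave an $\tilde O(d\sqrt T)$ bound on the Bayesian regret of Thompson sampling for logistic bandits whose actions and parameters range over the same subset of the unit sphere. The bound is free of the slope $\beta$, and they suggested that a larger slope should in fact make learning easier. We determine how much easier. For every $\beta\ge1$ we construct an instance on which every policy has regret $\Omega(\min\{T,\,d+d^2/\beta^3\})$. The main example is a random spherical code with $e^{\Theta(d/\beta)}$ points. We then prove a matching bound for Thompson sampling under every prior. Up to powers of $\log T$, the worst-case regret of both Thompson sampling and the best policy is
$$\min\Big\{T,\ d\sqrt{Te^{-\beta}}+d^2/\beta^3+d\Big\}.$$
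Thus the initial cost of learning falls as the cube of the slope until $\beta\approx d^{1/3}$, and then stops falling.

## 1. Introduction

A logistic bandit pays a reward of one for action $a$ with probability
$$\phi_\beta(a^\top\theta)=\frac{e^{\beta a^\top\theta}}{1+e^{\beta a^\top\theta}},$$
and zero otherwise. The slope $\beta$ is known and the parameter $\theta\in\mathbb R^d$ is not. We call an instance *aligned* if its action set and parameter set are the same subset of the unit sphere. In recommendation, this means that each type of user has an item that fits it exactly.

Early regret bounds for logistic bandits grew exponentially in $\beta$. Dong et al. (2019) argued that this is the wrong direction, since a steep link separates good actions from bad ones more sharply. Their first theorem bounds the regret of Thompson sampling on aligned instances by $\tilde O(d\sqrt T)$ for all $\beta$. Gouverneur et al. (2024) pointed out gaps in its proof and gave another argument, at the cost of a logarithm of $\beta$. These bounds say that a large slope does little harm, but not that it helps.

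Abeille et al. (2021) showed that it helps in the long run. On the unit ball they obtain regret $\tilde O(d\sqrt{Te^{-\beta}}+d^2)$, and they prove a lower bound of the order of the first term for $T\gtrsim d^2e^\beta$. Once $\beta\ge\log T$, however, the first term is at most $d$ and their lower bound does not apply. Only the $d^2$ term remains. Rajaraman et al. (2023) study such burn-in costs for general links on the unit ball with Gaussian noise. For the logistic link, their lower bound is at most of order $d\log d$. To our knowledge, the regret of steep aligned instances had not been located between $d$ and $d^2$.

| Source | Policy and setting | Regret |
|---|---|---|
| Dong et al. (2019) | Thompson sampling, aligned | $O(d\sqrt{T\log T})$ |
| Gouverneur et al. (2024) | Thompson sampling, aligned | $O(d\sqrt{T\log(\beta T)})$ |
| Abeille et al. (2021) | OFULog, unit ball | $\tilde O(d\sqrt{Te^{-\beta}}+d^2)$ |
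| Abeille et al. (2021) | Any policy, unit sphere | $\Omega(d\sqrt{Te^{-\beta}})$ if $T\gtrsim d^2e^\beta$ |
| **This work** | Any policy, aligned | $\Omega(\min\{T,\ d^2/\beta^3+d\})$ |
| **This work** | Thompson sampling, aligned | $\tilde O(d\sqrt{Te^{-\beta}}+d^2/\beta^3+d)$ |

*Table 1. The bounds of Abeille et al. are frequentist and the others are Bayesian.*

**Our Contributions.** We construct aligned instances on which every policy has linear regret for $\Omega(d^2/\beta^3)$ rounds. Together with two simple examples, this limits any improvement of the first theorem of Dong et al. We then show that Thompson sampling attains the limit, on every aligned set and under every prior. The $d^2/\beta^3$ law, in both directions, and the resulting threshold at $\beta\approx d^{1/3}$ are the new content. The rate $d\sqrt{Te^{-\beta}}$ is that of Abeille et al., and we treat it only to cover all slopes. Our proofs use none of the earlier bounds in Table 1.

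**Notations.** We write $\mathbf S_{d-1}$ for the unit sphere, $|\cdot|$ for the Euclidean norm, and $x_\pm=\max\{\pm x,0\}$. The symbols $\wedge$ and $\vee$ denote minimum and maximum. The letters $c,C$ are positive absolute constants that may change between lines. Throughout, $L=\log(20T)$.

## 2. Problem Settings

An aligned instance $\mathcal L$ consists of a finite set $\Theta\subset\mathbf S_{d-1}$ with $d\ge2$, a prior on $\Theta$, and a slope $\beta\ge1$. The parameter $\theta^*$ is drawn from the prior. In round $t$ a policy $\pi$ chooses $A_t\in\Theta$ from the history $H_{t-1}=(A_s,R_s)_{s<t}$. It then observes $R_t\sim\mathrm{Bernoulli}(\phi_\beta(A_t^\top\theta^*))$.

It is convenient to count failures. Put $F_t=1-R_t$ and $\ell(x)=1-\phi_\beta(x)$. The optimal action is $\theta^*$ itself, so
$$\mathrm{BayesRegret}(T;\mathcal L,\pi)=\mathbb E\sum_{t=1}^TF_t-T\ell(1).$$
This quantity is nondecreasing in $T$.

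Thompson sampling, $\pi^{\rm TS}$, draws $A_t$ from the posterior of $\theta^*$ given $H_{t-1}$. Under it,
$$(H_{t-1},A_t)\ \text{ and }\ (H_{t-1},\theta^*)\ \text{ have the same law.}\tag{1}$$

## 3. Main Results

We begin with the main example.

**Theorem 1.** *There is an absolute constant $\beta_0$ with the following property. Whenever $\beta_0\le\beta\le d^{1/3}$, there is an aligned instance $\mathcal L$, with a uniform prior on at most $e^{d/\beta}$ points, such that every policy satisfies*
$$\mathrm{BayesRegret}(n;\mathcal L,\pi)\ge\frac n{40}\qquad\text{for all }n\le\frac{d^2}{1000\,\beta^3}.$$

Two standard constructions extend this to all parameter values.

**Theorem 2.** *For all $d\ge2$, $\beta\ge1$ and $T\ge1$, there is an aligned instance on which every policy satisfies*
$$\mathrm{BayesRegret}(T;\mathcal L,\pi)\ge c\min\Big\{T,\ d+\frac{d^2}{\beta^3}\Big\}+c\min\Big\{Te^{-\beta},\ d\sqrt{Te^{-\beta}}\Big\}.$$

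No aligned instance is substantially harder, even for Thompson sampling.

**Theorem 3.** *Let $\mathcal L$ be any aligned instance.*

*(a) If $\beta\ge4L^2$, then*
$$\mathrm{BayesRegret}(T;\mathcal L,\pi^{\rm TS})\le\mathbb E\sum_{t\le T}F_t\le C\Big(L^2d+L^3\frac{d^2}{\beta^3}\Big).$$

*(b) For every $\beta\ge1$,*
$$\mathrm{BayesRegret}(T;\mathcal L,\pi^{\rm TS})\le C\beta d\sqrt{Te^{-\beta}\log(3\beta T)}+C\beta^2d^2\log(3\beta T).$$

**Corollary 4.** *Let $\mathfrak R=\min\{T,\ d\sqrt{Te^{-\beta}}+d^2/\beta^3+d\}$. With suprema over aligned instances of dimension $d$ and slope $\beta$,*
$$cL^{-3}\,\mathfrak R\le\sup_{\mathcal L}\inf_\pi\mathrm{BayesRegret}(T;\mathcal L,\pi)\le\sup_{\mathcal L}\mathrm{BayesRegret}(T;\mathcal L,\pi^{\rm TS})\le CL^{11}\,\mathfrak R.$$

**Remark.** Suppose $\beta=d^\alpha$ with $\alpha>0$, and $T\ge d^2$ is polynomial in $d$. Then the worst-case regret is $d^{\max\{2-3\alpha,\,1\}+o(1)}$. Every earlier upper bound in Table 1 is at least $d^2$ in this regime. We have not optimized the powers of $L$.

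**Remark.** For fixed $\Theta$, $\beta$ and $T$, there are finitely many deterministic policies. By the minimax theorem, some policy therefore meets the regret bounds of Theorem 3 under every $\theta\in\Theta$. So $\mathfrak R$ is also the frequentist minimax rate for the hardest aligned set.

## 4. Main Devices in the Proof of Theorem 1

An informal calculation explains the exponent. Suppose $\theta^*$ is uniform on the sphere. After $n$ rounds the agent has about $n\beta^2/d$ nats of information, and the posterior mean has length about $\sqrt n\beta/d$. Failures become rare once $A_t^\top\theta^*\gg1/\beta$. If all directions were available, the normalized posterior mean would achieve this after about $d^2/\beta^4$ rounds. This agrees with the learning trajectory of Rajaraman et al. (2023).

To slow the agent down, we keep only $N$ random points. The best of them has cosine about $\sqrt{\log N/d}$ with a given direction, which delays success until $n\approx d^3/(\beta^4\log N)$. On the other hand, the agent can identify $\theta^*$ once $n\beta^2/d\approx\log N$. The two times agree when $\log N=d/\beta$, and both then equal $d^2/\beta^3$.

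The calculation ignores the fact that the agent knows the code and steers the posterior by playing codewords. The two devices below deal with this.

In this section and in Appendices A and B, we assume $144\le\beta_0\le\beta\le d^{1/3}$. Any requirement that $d$ be large is met by increasing $\beta_0$. Set
$$j=\lceil\beta\rceil,\qquad N=\lfloor e^{d/j}\rfloor,\qquad\delta=n\beta^3/d^2\le10^{-3}.$$
Then $\log N\ge d/(4\beta)\ge d^{2/3}/4$.

### 4.1 A Code That Imitates the Sphere

Let $\sigma$ be the uniform distribution on $\mathbf S_{d-1}$. For a history $h=(a_s,r_s)_{s\le t}$ and $g\in\mathbb R^d$, define
$$f_h(g)=\prod_{s\le t}\phi_\beta\big((2r_s-1)a_s^\top g\big),\qquad Z_h=\int f_h\,d\sigma,\qquad\Lambda_h=f_h/Z_h.$$

**Proposition 5.** *There is a set $\Theta\subset\mathbf S_{d-1}$ of $N$ points such that:*

*(i) the sum of any $j$ distinct points of $\Theta$ has norm at most $6\sqrt j$;*

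*(ii) for every history $h$ of length at most $d^2$ with actions in $\Theta$,*
$$\frac1N\sum_{\theta\in\Theta}\Lambda_h(\theta)\ge\int(\Lambda_h\wedge N^{1/4})\,d\sigma-\frac1d.$$

Fix this $\Theta$ and a deterministic policy with actions in $\Theta$. Let $\mathbb P$ be the law of the interaction when $\theta^*$ is uniform on $\Theta$. Let $\mathbb S$ be its law when the same policy faces $\theta^*\sim\sigma$. The next result is an adaptive form of soft covering (Wyner, 1975).

**Proposition 6.** *For every function $\Phi$ of $H_n$ with values in $[0,1]$,*
$$\mathbb E_{\mathbb P}\Phi\ge\mathbb E_{\mathbb S}\Phi-4\delta-17\beta/d.$$

### 4.2 Short Lists of Promising Actions

Under $\mathbb S$, property (i) implies that fewer than $j$ codewords look promising at any one time. When a codeword first looks promising, it is still extremely unlikely to be good. We can therefore take a union bound over the few codewords that ever look promising, instead of over all $N$.

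**Proposition 7.** $\ \mathbb S\big(A_t^\top\theta^*>3/\beta\text{ for some }t\le n\big)\le150\delta+2/d$.

**Proof of Theorem 1.** Randomized policies are mixtures of deterministic ones, so it suffices to treat the latter. Apply Proposition 6 to $\Phi=\frac1n\sum_{t\le n}F_t$, and use Proposition 7 with $\ell(3/\beta)=1/(1+e^3)$. This gives
$$\frac1n\mathrm{BayesRegret}(n;\mathcal L,\pi)\ge\frac{1-150\delta-2/d}{1+e^3}-4\delta-\frac{17\beta}d-e^{-\beta}.$$
Since $0.85/(1+e^3)-0.004>0.036$, the right side exceeds $1/40$ when $\beta_0$ is large. ∎

## 5. Proof Sketch of Theorem 3

We outline part (a), ignoring logarithms. The full proof is in Appendix D. The usual analysis multiplies an information ratio of order $d$ by an entropy of order $d$. To get below $d^2$, we study the Gram matrix of the actions instead.

Suppose there are $m$ rounds in which the agent predicts a failure probability near $1/2$. Write the prediction in round $s$ as $\ell(\tau_s)$, and consider the residuals $D_{st}=A_s^\top A_t-\tau_s$ for $s<t$. By (1), each later action relates to the past exactly as $\theta^*$ does.

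1. **The residuals have large total size.** The Gram matrix has trace $m$ and rank at most $d$. Hence $\sum D_{st}^2\gtrsim m^2/d$ unless $m\lesssim d$.
2. **Large residuals contribute little.** A residual of size $\gamma\ge1/\beta$ is visible in the reward. A perceptron argument shows that this can happen only about $1/\gamma^2$ times for each $t$. Such residuals therefore contribute about $m$ to $\sum D_{st}^2$.
3. **Small residuals move the actions in a common direction.** In the linear range of the link, they correlate later actions with a martingale of norm $\sqrt m$. The sum of the $m$ actions has squared norm at most about $m+m^2/\beta$. So small residuals contribute at most about $m+(m/\beta)^{3/2}$.

Together these give $m^2/d\lesssim m+(m/\beta)^{3/2}$, which is $m\lesssim d+d^2/\beta^3$.

## Appendix A. Proofs of Propositions 5 and 6

We use three standard facts. For the last two, see Bakry et al. (2014, Chapters 4 and 5).

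**(F1)** For $\theta\sim\sigma$ and a unit vector $u$, we have $\mathbb Ee^{su^\top\theta}\le e^{s^2/(2d)}$ for all real $s$. Hence $\sigma(u^\top\theta\ge r)\le e^{-dr^2/2}$ for $r>0$. The sphere has an $r$-net of size at most $(1+2/r)^d$.

**(F2)** For a smooth positive function $f$ on the sphere, with $Z=\int f\,d\sigma$,
$$\int f\log(f/Z)\,d\sigma\le\frac1{2(d-1)}\int f\,|\nabla\log f|^2\,d\sigma.$$

**(F3)** Let $\nu=N(0,I/d)$, and let $g$ have a log-concave density with respect to $\nu$. For every $1$-Lipschitz function $\psi$,
$$\operatorname{Var}\psi(g)\le1/d,\qquad\Pr\big(|\psi(g)-\mathbb E\psi(g)|>r\big)\le2e^{-dr^2/2}.$$

### A.1 Proof of Proposition 5

Draw $\theta_1,\dots,\theta_N$ independently from $\sigma$. They are almost surely distinct.

For (i), fix $j$ indices with sum $z$, and a unit vector $u$. By (F1), $\Pr(u^\top z>3\sqrt j)\le e^{-9d/2}$. Take a union bound over at most $N^j\le e^d$ index sets and a $\frac12$-net of size at most $5^d$. Since $|z|$ is at most twice the maximum of $u^\top z$ over the net, (i) fails with probability at most $e^{-d}$.

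For (ii), specify a history by its rewards and the indices of its actions. There are at most $(2N)^{d^2+1}\le e^{2d^3}$ specifications. Fix one and condition on the points it names. This determines $\Lambda_h$, and at least $N'=N-d^2\ge N/2$ points remain independent and uniform.

Let $b=\int(\Lambda_h\wedge N^{1/4})\,d\sigma$, so that $b\le1$. By Hoeffding's inequality, the average of $\Lambda_h\wedge N^{1/4}$ over $N'$ of the remaining points is at least $b-1/(2d)$, except with probability $\exp(-\sqrt N/(4d^2))$. When this holds,
$$\frac1N\sum_i\Lambda_h(\theta_i)\ge b-\frac1{2d}-\frac{d^2}N\ge b-\frac1d.$$
Since $\sqrt N\ge\exp(d^{2/3}/8)$, the union bound over specifications tends to zero as $d$ grows. So (i) and (ii) hold together with positive probability. ∎

### A.2 Proof of Proposition 6

Under $\mathbb S$, a history $h$ consistent with the policy has probability $Z_h$. The posterior at time $t$ is $\sigma_t=\Lambda_{H_t}\sigma$. Put $K_t=\mathrm{KL}(\sigma_t\|\sigma)$.

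We bound the mutual information by the Fisher information, as in Aras et al. (2019). The Euclidean gradient of $\log f_{H_n}$ at $\theta^*$ is
$$\beta\sum_{s\le n}\big(R_s-\phi_\beta(A_s^\top\theta^*)\big)A_s.$$
Its terms are martingale differences, so its second moment is at most $n\beta^2/4$. The spherical gradient is a projection of it. Summing (F2) over the consistent histories gives
$$\mathbb E_{\mathbb S}K_n\le\frac{n\beta^2}{8(d-1)}\le\frac{\delta d}{4\beta}.\tag{2}$$

By Proposition 5(ii), each consistent history satisfies
$$\mathbb P(H_n=h)=\frac{Z_h}N\sum_{\theta\in\Theta}\Lambda_h(\theta)\ge Z_h\Big(1-\int_{\Lambda_h>N^{1/4}}\Lambda_h\,d\sigma-\frac1d\Big).$$
Multiplying by $\Phi(h)$ and summing, we obtain
$$\mathbb E_{\mathbb P}\Phi\ge\mathbb E_{\mathbb S}\Phi-\mathbb S\big(\Lambda_{H_n}(\theta^*)>N^{1/4}\big)-1/d.$$
Since $x\log x\ge-1$, we have $\mathbb E_{\mathbb S}(\log\Lambda_{H_n}(\theta^*))_+\le\mathbb E_{\mathbb S}K_n+1$. Markov's inequality, (2) and $\frac14\log N\ge d/(16\beta)$ bound the probability in the last display by $4\delta+16\beta/d$. ∎

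## Appendix B. Proof of Proposition 7

We work under $\mathbb S$, and track the history through an auxiliary posterior with a Gaussian prior. Let
$$W_h=\int f_h\,d\nu,\qquad\nu_t=f_{H_t}\nu/W_{H_t},$$
and let $\mu_t$ be the mean of $\nu_t$. Each $f_h$ is log-concave, so (F3) applies to $\nu_t$.

**Step 1: the mean moves slowly.** We have $\nu_t\propto e^{\psi}\nu_{t-1}$ for a concave $\beta$-Lipschitz function $\psi$. Consider the probability measures proportional to $e^{s\psi}\nu_{t-1}$, for $0\le s\le1$. For a unit vector $u$, the derivative in $s$ of the mean of $u^\top g$ is $\operatorname{Cov}(u^\top g,\psi(g))$. By (F3) and Cauchy–Schwarz, this is at most $\beta/d$ in absolute value. Hence
$$\mu_0=0,\qquad|\mu_t-\mu_{t-1}|\le\beta/d\le1/\beta.\tag{3}$$

**Step 2: good times.** Call $t\in\{0,\dots,n\}$ *good* if
$$K_t\le d/(600\beta)\qquad\text{and}\qquad W_{H_t}/Z_{H_t}\le d.$$
This event is determined by $H_t$. The process $K_t$ is a nonnegative submartingale, and the likelihood ratio $W_{H_t}/Z_{H_t}$ is a martingale of mean one. By Doob's inequality and (2), all times are good except with probability $150\delta+1/d$.

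**Step 3: concentration of the true posterior.** We claim that at a good time, for every unit vector $u$,
$$\sigma_t\big(|u^\top(\theta-\mu_t)|>1/\beta\big)\le d^{-4}.\tag{4}$$

Let $\mathcal O=\{g:1-d^{-2}\le|g|\le1\}$. Under $\nu$, the density of $|g|$ is proportional to $r^{d-1}e^{-dr^2/2}$. This expression is at most $e^{-(d-1)/2}$ everywhere, and at least $e^{-(d+1)/2}$ on $[1-d^{-2},1]$. The maximum of the density is at least $3/8$, because $\nu(|g|\le2)\ge3/4$. Therefore $\nu(\mathcal O)\ge1/(8d^2)$.

The function $\log f_{H_t}$ is Lipschitz with constant $n\beta\le d^2$. So $f_{H_t}(g/|g|)\le e\,f_{H_t}(g)$ on $\mathcal O$. Under $\nu$, the direction $g/|g|$ is uniform and independent of $|g|$. Thus for every Borel set $B\subset\mathbf S_{d-1}$,
$$\sigma_t(B)\le8e\,d^2\,\frac{W_{H_t}}{Z_{H_t}}\ \nu_t\big(g\in\mathcal O,\ g/|g|\in B\big).$$
Take $B$ to be the event in (4). On $\mathcal O$, the points $g$ and $g/|g|$ are within $d^{-2}\le1/(2\beta)$ of each other. By (F3), for large $d$,
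$$\sigma_t(B)\le44d^3e^{-d/(8\beta^2)}\le44d^3e^{-d^{1/3}/8}\le d^{-4}.$$

**Step 4: the list is short.** Let $\mathcal M_t=\{a\in\Theta:a^\top\mu_t\ge1/\beta\}$. We claim that $\mathcal M_t$ has fewer than $j$ elements at a good time.

Otherwise, let $z$ be the sum of $j$ of them, and put $u=z/|z|$. Proposition 5(i) gives
$$u^\top\mu_t\ge\frac{j/\beta}{6\sqrt j}\ge\frac1{6\sqrt\beta}.$$
Since $\beta\ge144$, (4) shows that the cap $\{u^\top\theta\ge1/(12\sqrt\beta)\}$ has $\sigma_t$-measure at least $1/2$. By (F1), its $\sigma$-measure is at most $e^{-d/(288\beta)}$. Data processing then gives $K_t\ge d/(576\beta)-\log2$. For large $d$ this exceeds $d/(600\beta)$, a contradiction.

**Step 5: the union bound.** For $0\le t<n$, define
$$\mathcal C_t=\big\{a\in\mathcal M_t\cup\{A_{t+1}\}:\ a^\top\mu_t\le2/\beta\big\}.$$
The policy is deterministic, so $\mathcal C_t$ is determined by $H_t$. At a good time it has at most $j$ elements. By (4), each of them satisfies $a^\top\theta^*>3/\beta$ with conditional probability at most $d^{-4}$.

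Every action $A_{t+1}$ lies in $\mathcal C_s$ for some $s\le t$. If $A_{t+1}\notin\mathcal M_t$, take $s=t$. Otherwise take the first $s$ with $A_{t+1}\in\mathcal M_s$, and use (3).

The probability in the proposition is therefore at most $150\delta+1/d+njd^{-4}\le150\delta+2/d$. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 4

**An orthonormal basis.** Let $\theta^*$ be uniform on an orthonormal basis. Until $\theta^*$ is played, all rewards are fair coin flips. Coupling with a run in which every reward is a fair coin flip shows that $\theta^*$ is played within $t$ rounds with probability at most $t/d$. Each round $t\le d/2$ thus costs at least $\frac12(\phi_\beta(1)-\frac12)>\frac19$. The regret is at least
$$\tfrac19\min\{T,\lfloor d/2\rfloor\}.\tag{5}$$

**A small hypercube.** This is the usual Assouad argument, and it gives the rate of Abeille et al. (2021). Put
$$k=d-1,\qquad\Delta=\min\big\{1/k,\ \tfrac12(Te^{-\beta})^{-1/2}\big\},\qquad r=k\Delta/(2\beta).$$
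Take the uniform prior on the points $\theta_\omega=(\sqrt{1-r},\sqrt{r/k}\,\omega)$, for $\omega\in\{\pm1\}^k$. With $\mathrm{Ham}$ denoting Hamming distance,
$$\beta\,\theta_\omega^\top\theta_{\omega'}=\beta-\Delta\,\mathrm{Ham}(\omega,\omega')\in[\beta-1,\beta].$$
On this interval, the derivative of $\phi_1$ lies between $e^{-\beta}/4$ and $e^{1-\beta}$.

Flipping one coordinate of the true $\omega$ changes each logit by $\Delta$. The KL divergence between the two laws of $H_T$ is therefore at most $Te^{1-\beta}\Delta^2/2<1/2$. By Pinsker's inequality, each coordinate of each action is wrong with probability at least $1/4$. Each wrong coordinate costs at least $e^{-\beta}\Delta/4$. The regret is at least
$$\frac{Te^{-\beta}k\Delta}{16}\ge\frac1{64}\min\big\{Te^{-\beta},\,d\sqrt{Te^{-\beta}}\big\}.\tag{6}$$

**Proof of Theorem 2.** Some instance has regret at least $c\min\{T,d^2/\beta^3\}$. This follows from (6) if $\beta<\beta_0$, from Theorem 1 if $\beta_0\le\beta\le d^{1/3}$, and from (5) if $\beta>d^{1/3}$. Now choose the instance that gives the largest of this bound, (5) and (6). ∎

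**Proof of Corollary 4.** For the lower bound, put $T'=Te^{-\beta}$. There are three cases.

- If $T'\ge d^2$, the second minimum in Theorem 2 equals $d\sqrt{T'}$.
- If $T'\le1$, then $d\sqrt{T'}\le d$.
- Otherwise $\beta\le L$, so $d\sqrt{T'}\le d^2\le L^3d^2/\beta^3$.

In each case, Theorem 2 gives at least $cL^{-3}\mathfrak R$.

For the upper bound, the regret never exceeds $T$. Theorem 3(a) covers $\beta\ge4L^2$. For $\beta<4L^2$, Theorem 3(b) gives at most $CL^{5/2}d\sqrt{T'}+CL^{11}d^2/\beta^3$. ∎

## Appendix D. Proof of Theorem 3

Both parts use one inequality for the link.

**Lemma 8.** *Let $p=\ell(\tau)\le19/20$ and $q=\ell(x)$. Then $p-q$ has the sign of $x-\tau$, and*
$$|p-q|\ge\tfrac1{40}(p\vee q)\min\{1,\beta|x-\tau|\}.$$

*Proof.* Put $z=\beta|x-\tau|$. If $q\le p$, then $p-q=p(1-q)(1-e^{-z})$. If $q\ge p$, then $q-p=q(1-p)(1-e^{-z})$. In both cases the middle factor is at least $1/20$, and $1-e^{-z}\ge\frac12\min\{1,z\}$. ∎

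### D.1 Proof for Large $\beta$

Assume $\beta\ge4L^2$. Define
$$p_s=\Pr(F_s=1\mid H_{s-1},A_s),\qquad q_s=\ell(A_s^\top\theta^*),\qquad\tau_s=\ell^{-1}(p_s)\in[-1,1].$$

We use two filtrations. In the *agent's filtration*, $F_s$ is Bernoulli with mean $r_s=p_s$ given $(H_{s-1},A_s)$. In the *full filtration*, it is Bernoulli with mean $r_s=q_s$ given $(\theta^*,H_{s-1},A_s)$. In either one, let $b_s\in[-1,1]$ be determined by the conditioning variables. Then with probability at least $1-e^{-x}$,
$$\sum_{s\le t}b_s(r_s-F_s)\le\sum_{s\le t}b_s^2r_s+x\qquad\text{for all }t\le T.\tag{7}$$
Indeed, $e^{-b}\le1-b+b^2$ shows that the exponential of the difference of the two sums is a supermartingale, and Ville's inequality applies.

Let $\chi_s$ be the indicator of $1/T\le p_s\le19/20$, and put
$$w_s=\chi_sp_s,\qquad\xi_s=\chi_s(p_s-F_s),\qquad D_s(\theta)=A_s^\top\theta-\tau_s,\qquad\psi(x)=\min\{|x|,\beta x^2\}.$$
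If $\chi_s=1$, then $|\tau_s|\le\epsilon:=L/\beta$. We write $\kappa=1/160$.

**Lemma 9.** *With probability at least $1-e^{-4L}$,*
$$\sum_{s\le T}w_sD_s(\theta^*)^2\,\mathbf 1\{|D_s(\theta^*)|\ge3/\beta\}\le CL^2.$$

*Proof.* We index predictors by the update times of a perceptron, a device familiar from Zhang (2002) and Ben-David et al. (2009).

Fix $\gamma\in[1/\beta,1]$. Let $\mathcal U$ be the set of sequences in $\{-1,0,1\}^T$ with at most $\gamma^{-2}$ nonzero entries. It has at most $(2T+1)^{1/\gamma^2}\le e^{L/\gamma^2}$ elements. For $u\in\mathcal U$, define
$$\vartheta_s^u=\gamma\sum_{i<s}u_iA_i,\qquad v_s^u=\chi_s\,\mathbf 1\{u_s=0,\ |D_s(\vartheta_s^u)|\ge2\gamma\}\,\operatorname{sign}D_s(\vartheta_s^u).$$

Define a random sequence $U$ recursively. Let $U_s$ be the sign of $A_s^\top(\theta^*-\vartheta_s^U)$ if this number has absolute value at least $\gamma$, and let $U_s=0$ otherwise. Each nonzero entry lowers $|\theta^*-\vartheta_s^U|^2$ by at least $\gamma^2$, so $U\in\mathcal U$.

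Write $v_s=v_s^U$. It is determined by $(\theta^*,H_{s-1},A_s)$. If $v_s\neq0$, then $v_sD_s(\theta^*)\ge\gamma\ge1/\beta$. Lemma 8 therefore gives
$$v_s(p_s-q_s)\ge\tfrac1{40}|v_s|(p_s\vee q_s).\tag{8}$$

Apply (7) in the agent's filtration with $b_s=\kappa v_s^u$, taking a union bound over $u\in\mathcal U$. Apply it also in the full filtration with $b_s=-\kappa v_s$. With probability at least $1-2e^{-5L}$,
$$\sum_sv_s(p_s-F_s)\le\kappa\sum_s|v_s|p_s+\frac{L\gamma^{-2}+5L}\kappa,$$
$$\sum_sv_s(F_s-q_s)\le\kappa\sum_s|v_s|q_s+\frac{5L}\kappa.$$
Adding these and using (8) yields $\sum_s|v_s|p_s\le CL/\gamma^2$.

If $\chi_s=1$ and $|D_s(\theta^*)|\ge3\gamma$, then either $U_s\ne0$ or $v_s\ne0$. Hence
$$\sum_sw_s\mathbf 1\{|D_s(\theta^*)|\ge3\gamma\}\le CL/\gamma^2.$$

Use this for each $\gamma=2^i\gamma_0\le1$ with $i\ge0$, where $\gamma_0=\beta^{-1}\vee T^{-1/2}$. There are at most $L$ such values. For each one, the terms with $3\gamma\le|D_s(\theta^*)|<6\gamma$ contribute at most $CL$ to the sum in the lemma. Terms with $|D_s(\theta^*)|<3T^{-1/2}$ contribute at most $9$ in total. The failure probability is at most $2Le^{-5L}\le e^{-4L}$. ∎

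**Lemma 10.** *With probability at least $1-e^{-4L}$, for all $t\le T$,*
$$\sum_{s<t}w_s\psi(D_s(\theta^*))\le80\sum_{s<t}\xi_sD_s(\theta^*)+CL.$$

*Proof.* Write $D_s=D_s(\theta^*)$. Since $|D_s|\le2$, we have $D_s^2\le2\psi(D_s)$. Lemma 8 gives
$$\chi_s(p_s-q_s)D_s\ge\tfrac1{40}\chi_s(p_s\vee q_s)\psi(D_s).$$
Inequality (7) in the full filtration, with $b_s=-\kappa\chi_sD_s$, gives
$$\sum_{s<t}\chi_s(F_s-q_s)D_s\le2\kappa\sum_{s<t}\chi_sq_s\psi(D_s)+4L/\kappa.$$
Sum the first inequality over $s<t$ and subtract the second. The claim follows because $\frac1{40}-2\kappa=\frac1{80}$. ∎

**Lemma 11.** *Let $M=\sum_{t\le T}w_t$ and $m=(\mathbb EM^2)^{1/2}$. Then $m\le C(L^2d+L^3d^2/\beta^3)$.*

*Proof.* We may assume $m\ge1$. For $s<t$, put $D_{st}=D_s(A_t)$, and define
$$Q=\mathbb E\sum_{s<t}w_sw_tD_{st}^2,\qquad\Psi=\mathbb E\sum_{s<t}w_sw_t\psi(D_{st}).$$

*Step 1: transfer to the actions.* Restricted to $s<t$, the conclusions of Lemmas 9 and 10 are statements about $(H_{t-1},\theta^*)$. As in Russo and Van Roy (2014), (1) lets us replace $\theta^*$ by $A_t$. The resulting statements hold for all $t$, except with probability $2Te^{-4L}\le T^{-3}$.

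Multiply them by $w_t$, sum over $t$, and take expectations. All double sums are $O(T^2)$, so the exceptional event contributes $O(1)$. Since $x^2\le3\psi(x)/\beta$ for $|x|<3/\beta$, we obtain
$$Q\le CL^2m+3\Psi/\beta,\qquad\Psi\le80\,\mathbb E\sum_{s<t}\xi_sw_tD_{st}+CLm.\tag{9}$$

*Step 2: a bound on $\Psi$.* Partition the pairs $s<t$ into rectangles $I\times J$, where $I$ and $J$ are the left and right halves of a dyadic interval, intersected with $\{1,\dots,T\}$. There are $k=\lceil\log_2T\rceil\le2L$ levels, and the intervals within one level are disjoint. Write $w(I)=\sum_{s\in I}w_s$.

The sum of $\xi_sw_tD_{st}$ over $I\times J$ equals $y_I^\top z_J$, where
$$y_I=\sum_{s\in I}\xi_s\,(A_s,-\tau_s/\sqrt\epsilon),\qquad z_J=\sum_{t\in J}w_t\,(A_t,\sqrt\epsilon).$$
The terms of $y_I$ are martingale differences in the agent's filtration, so $\mathbb E|y_I|^2\le2\,\mathbb Ew(I)$.

Next, $|x|\le\psi(x)+1/\beta$ for all $x$. Thus $A_s^\top A_t\le\psi(D_{st})+2\epsilon$ whenever $s<t$ and $w_s>0$. It follows that
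$$|z_J|^2\le w(J)+3\epsilon\,w(J)^2+2\sum_{s<t,\ s,t\in J}w_sw_t\psi(D_{st}).$$

Cauchy–Schwarz on each level gives
$$\mathbb E\sum_{s<t}\xi_sw_tD_{st}\le k\sqrt{2m}\,\sqrt{m+3\epsilon m^2+2\Psi}.$$
Substituting in (9) and solving for $\Psi$, we get $\Psi\le C(L^2m+L\sqrt\epsilon\,m^{3/2})$. Consequently,
$$Q\le C\big(L^2m+(Lm/\beta)^{3/2}\big).\tag{10}$$

*Step 3: the rank bound.* The matrix $G=(\sqrt{w_sw_t}\,A_s^\top A_t)_{s,t}$ has trace $M$ and rank at most $d$. Let $B$ have zero diagonal and off-diagonal entries $B_{st}=\sqrt{w_sw_t}\,\tau_{s\wedge t}$. Then
$$\|G-B\|_F^2\le M+2\sum_{s<t}w_sw_tD_{st}^2.$$

Each rectangle $I\times J$ contributes two rank-one blocks to $B$, each of nuclear norm at most $\epsilon\sqrt{w(I)w(J)}$. So $B$ has nuclear norm at most $\epsilon kM\le M/2$.

Let $\Pi$ be the orthogonal projection onto the range of $G$. Then
$$M=\operatorname{tr}(\Pi G)\le\sqrt d\,\|G-B\|_F+M/2.$$
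Rearranging, squaring and taking expectations gives $m^2\le4d(m+2Q)$. By (10),
$$m^2\le Cd\big(L^2m+(Lm/\beta)^{3/2}\big).$$
One of the two terms on the right is at least $m^2/2$, and the lemma follows. ∎

It remains to count the rounds in which failure was predicted to be almost certain.

**Lemma 12.** *With probability at least $1-T^{-3}$, the set $\mathcal B=\{t\le T:p_t>19/20,\ F_t=1\}$ has at most $20d$ elements.*

*Proof.* Let $\varphi(x)=x_+/2-x_-/4$. We have $\ell(x)e^{\beta\varphi(x)}\le3/5$ for all $x$. This is because $y^{1/2}/(1+y)\le1/2$ and $y^{1/4}/(1+y)\le3^{3/4}/4<3/5$ for $y>0$.

For rounds with $p_s>19/20$, define
$$(X_s,Y_s)=\begin{cases}\big(\tfrac43e^{\beta\varphi(A_s^\top\theta^*)},\ \tfrac34\big)&\text{if }F_s=1,\\[2pt]\big(\tfrac15,\ 5\big)&\text{if }F_s=0.\end{cases}$$
In other rounds put $X_s=Y_s=1$. The conditional mean of $X_s$ in the full filtration is at most one, and so is that of $Y_s$ in the agent's filtration.

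By Markov's inequality, $\prod_{s<t}X_sY_s\le e^{8L}$ except with probability $2e^{-4L}$. Take logarithms and apply (1). With probability at least $1-T^{-3}$, for all $t$,
$$\sum_{s\in\mathcal B,\ s<t}\varphi(A_s^\top A_t)\le8L/\beta\le1.$$

Let $b$ be the size of $\mathcal B$, and let $P_\pm$ be the sum of $(A_s^\top A_t)_\pm$ over pairs $s<t$ in $\mathcal B$. Summing the last display over $t\in\mathcal B$ gives $2P_+-P_-\le4b$. Expanding $|\sum_{t\in\mathcal B}A_t|^2\ge0$ gives $P_-\le P_++b/2$. Hence $P_+\le4.5b$ and $P_-\le5b$.

The Gram matrix of these actions has trace $b$, rank at most $d$, and entries in $[-1,1]$. Comparing its trace with its Frobenius norm gives $b^2/d\le b+2(P_++P_-)\le20b$. ∎

Rounds with $p_t<1/T$ contribute at most one expected failure. Rounds with $\chi_t=1$ contribute $\mathbb EM\le m$. By Lemma 12, the remaining rounds contribute at most $20d+1$. Part (a) now follows from Lemma 11. ∎

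### D.2 Proof for Small $\beta$

Part (b) uses the information-ratio method of Russo and Van Roy (2016), in a small-loss form in the spirit of Bubeck and Sellke (2020).

Condition on $H_{t-1}$, and let $X,Y$ be independent draws from the posterior $\rho$. Put $q=\ell(X^\top Y)$ and $p(X)=\mathbb E[q\mid X]$. The information gained about $\theta^*$ in round $t$ is $I_t=\mathbb E\,\mathrm{kl}(q,p(X))$, where $\mathrm{kl}$ is the Bernoulli divergence.

Let $h(q)=(\sqrt q,\sqrt{1-q})$. The KL divergence dominates the squared Hellinger distance, so $\mathbb E|h(q)-h(p(X))|^2\le I_t$. Because $q$ is symmetric in $X$ and $Y$, the same holds with $p(Y)$ in place of $p(X)$. Thus $\mathbb E|h(p(X))-h(p(Y))|^2\le4I_t$. Fixing a suitable value of $Y$ and using the triangle inequality again, we obtain a constant $\bar p=\ell(\tau)$, with $\tau\in[-1,1]$, such that
$$\mathbb E(\sqrt q-\sqrt{\bar p})^2\le9I_t.\tag{11}$$

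We claim that
$$\big(\sqrt{\bar p}-\sqrt{\ell(1)}\big)^2\le C\beta^2d\,I_t.\tag{12}$$

*Case $\bar p>3/4$.* We have $\mathbb EX^\top Y=|\mathbb EX|^2\ge0$ and $X^\top Y\le1$. So the event $X^\top Y>-1/(2\beta)$ has probability at least $1/(3\beta)$. On this event $q<2/3$. Then (11) gives $I_t\ge c/\beta$, which implies (12).

*Case $\bar p\le3/4$.* Lemma 8 gives $|\sqrt q-\sqrt{\bar p}|\ge c\sqrt{\bar p}\,|X^\top Y-\tau|$. The matrix with entries $\sqrt{\rho(x)\rho(y)}\,(x^\top y-\tau)$ has trace $1-\tau$ and rank at most $d+1$. Therefore
$$\bar p(1-\tau)^2\le(d+1)\,\bar p\,\mathbb E(X^\top Y-\tau)^2\le Cd\,I_t.$$
Since $|(\sqrt\ell)'|\le\beta\sqrt\ell/2$, we also have $0\le\sqrt{\bar p}-\sqrt{\ell(1)}\le\frac\beta2\sqrt{\bar p}\,(1-\tau)$. This proves (12).

Put $V=\sqrt q-\sqrt{\ell(1)}$. By (11) and (12), $\mathbb EV^2\le C\beta^2dI_t$. The conditional regret in round $t$ is therefore
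$$\mathbb Eq-\ell(1)=\mathbb EV^2+2\sqrt{\ell(1)}\,\mathbb EV\le C\beta^2dI_t+C\beta\sqrt{e^{-\beta}d\,I_t}.\tag{13}$$

We bound the total information with a net, as in Neu et al. (2022) and Gouverneur et al. (2024). For $\theta\in\mathbf S_{d-1}$, let $P_\theta$ be the law of $H_T$ when the policy faces $\theta$. Let $\bar P$ be the average of these laws over a $1/(\beta T)$-net with at most $(3\beta T)^d$ points. The log-likelihood of any history is $\beta T$-Lipschitz in $\theta$, so $P_\theta\le e\,(3\beta T)^d\bar P$ for every $\theta$. By the chain rule,
$$\sum_{t\le T}\mathbb EI_t=I(\theta^*;H_T)\le\mathbb E\,\mathrm{KL}(P_{\theta^*}\|\bar P)\le1+d\log(3\beta T).$$
Summing (13) over $t$ and applying Cauchy–Schwarz proves part (b). ∎
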